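# Sharp Order of Uniform ℓ₁ Recovery for Frequency Agile Radar with Random Codes and Few Range Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency agile radar (FAR) observes an $M\times N$ range-Doppler grid with $N$ pulses, whose carriers are drawn at random from $M^\star$ frequencies. Huang, Liu, Xu, Eldar and Wang showed that $\ell_1$ minimization recovers on the order of $\sqrt{N/\log MN}$ targets. We determine how far this can be improved in their on-grid model with negligible relative bandwidth. Let $N$ be large, let $2\le M\le\exp((\log N)^{1/4})$, and let $M^\star$ be a multiple of $M$ or infinite. With high probability, the largest $K$ for which basis pursuit recovers every $K$-target scene is, up to absolute constants,
$$\frac{N}{\log N}\Big(1+\min\Big\{\log\frac{M^\star}{M},\ \frac{\log\log N}{M}\Big\}\Big).$$
For fixed $M$, continuous carriers thus give order $N\log\log N/\log N$, although the restricted isometry property fails at order $N/\log N$. For every $M\ge2$ and large $N$, we also show that no choice of carriers raises the threshold above $N/(\log N)^{1/5}$.

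## I. Introduction

A frequency agile radar (FAR) changes its carrier unpredictably between pulses and combines the echoes coherently. A narrowband receiver can then resolve $M$ high range resolution (HRR) bins within one coarse range bin. Since $N$ pulses give only $N$ samples of $MN$ range-Doppler cells, the scene is estimated by compressed sensing (CS).

Huang *et al.* [1] gave two guarantees for this problem. With continuously distributed carriers, $\ell_0$ minimization recovers $N/2$ targets. With $M$ discrete carriers, $\ell_1$ minimization recovers on the order of $\sqrt{N/\log MN}$ targets. The second bound rests on coherence, as does later work on related waveforms [2]. The spark simulations in [1] also favor continuous carriers over discrete ones. This raises the question of whether the advantage survives for $\ell_1$ minimization.

More is known when rows of a Fourier matrix are selected without the constraint of one row per pulse [3], [4]. The best bound that we know of is due to Burstein, Iosevich and Krause [5]: order $K\log(2K)\log(2en/K)$ of the $n$ rows give the restricted isometry property (RIP). For $N$ rows out of $MN$, this corresponds to
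$$K\asymp \frac{N}{\log N\,\log(M\log N)}.$$
Both logarithms are needed for Walsh matrices in a range of parameters [6]. Related comparisons of $\ell_1$ and $\ell_2$ norms appear in [7], [8]. For cyclic Fourier matrices, Dirac combs force one logarithm [9].

This paper finds the exact order of the uniform $\ell_1$ threshold of FAR for $2\le M\le\exp((\log N)^{1/4})$. With $M$ carriers it is $N/\log N$. When $M$ is fixed, more carriers multiply it by a factor of order $\log M^\star$, until the gain saturates at $\log\log N$. The resulting guarantee exceeds the benchmark above by $(\log\log N)^2$, and the RIP is false at that sparsity. Recovery beyond the RIP is known for other ensembles [10]. We also prove that no design of the carriers gives uniform $\ell_1$ recovery of a linear number of targets.

Section II sets up the model, and Section III recalls the CS results that we use. Section IV contains the results for FAR, and Section V concludes. The two longer proofs are in the appendices.

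We write $\chi(t)=e^{2\pi\mathrm it}$ and $L=\log N$, with natural logarithms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Probability and expectation are $\mathbb P$ and $\mathrm E$. The restriction of a vector $x$ to a set $\Omega$ is $x_\Omega$, and $\omega$ always ranges over $\{\pm1,\pm\mathrm i\}$. Throughout, $M\ge2$ and $N$ is sufficiently large.

## II. Signal Model

### A. Radar Returns Model

Pulse $n$ has carrier $f_c+d_nB$, where $B$ is the synthetic bandwidth and $d_n\in[0,1)$ is the frequency code. As in the analysis of [1], targets lie on the grid and $B/f_c$ is neglected in the Doppler phase. Let $x_{m,l}$ be the scattering coefficient in HRR bin $m$ and Doppler bin $l$. The $n$-th echo is $F(n,d_n)$, where
$$F(n,t)=\sum_{m=0}^{M-1}\sum_{l=0}^{N-1}x_{m,l}\,\chi(mt+ln/N).\tag{1}$$

Except in Theorem 9, the codes are independent and uniform on $\{0,1/M^\star,\dots,1-1/M^\star\}$, where $M^\star$ is a multiple of $M$. The value $M^\star=\infty$ stands for the uniform distribution on $[0,1)$. Define
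$$\gamma=1+\min\{\log(M^\star/M),\ (\log L)/M\}.$$

### B. Signal Model in Matrix Form

The echoes form the vector $y=\Phi x$, where
$$[\Phi]_{n,\,l+mN}=\chi(md_n+ln/N).$$
For any codes, $\Phi\Phi^H=MN\,I$. Hence the orthogonal projection $v^\circ$ of a vector $v$ onto $\ker\Phi$ satisfies
$$\|v-v^\circ\|_1\le\sqrt{MN}\,\|v-v^\circ\|_2=\|\Phi v\|_2.\tag{2}$$

### C. Discussion on the Signal Model

A product scene $x_{m,l}=p_m\alpha_l$ has echoes
$$[\Phi x]_n=P(d_n)\,b(n),\qquad P(t)=\sum_mp_m\chi(mt),\quad b(n)=\sum_l\alpha_l\chi(ln/N).\tag{3}$$
It is nearly invisible if $P(d_n)$ is small wherever $b(n)\ne0$. All our examples have this form.

We view a code $d$ as a point of $\mathbb R/\mathbb Z$. A closed arc of radius $\rho<1/2$ centered at a multiple of $1/M$ has probability at least $\rho$. Any arc of length $\ell$ has probability at most $\ell+1/M^\star$.

## III. Review of Compressed Sensing

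Basis pursuit solves
$$\min_z\|z\|_1\quad\text{s.t.}\quad\Phi z=y.\tag{$P_1$}$$

**Definition 1.** The threshold $K_{\rm BP}$ is the largest $K$ such that every $K$-sparse $x$ is the unique solution of $(P_1)$ with $y=\Phi x$.

**Theorem 2** ([11, Theorems 4.5 and 4.22]).

*(a) $K_{\rm BP}\ge K$ if and only if $\|v_\Omega\|_1<\|v\|_1/2$ for all nonzero $v\in\ker\Phi$ and all $|\Omega|\le K$.*

*(b) Suppose that $\sqrt K\|v_\Omega\|_2\le\frac12\|v_{\Omega^c}\|_1+\|\Phi v\|_2$ for all $v$ and all $|\Omega|\le K$. If $\|y-\Phi x\|_2\le\varepsilon$, every minimizer $x^\sharp$ of $\|z\|_1$ subject to $\|y-\Phi z\|_2\le\varepsilon$ obeys*
$$\|x^\sharp-x\|_2\le\frac{C}{\sqrt K}\Big(\min_{|\Omega|\le K}\|x_{\Omega^c}\|_1+\varepsilon\Big).\tag{4}$$

## IV. Sensing Matrix Properties of FAR

### A. Null Space Property

**Theorem 3.** *Let $M\le\exp(L^{1/4})$. With probability at least $1-1/N$, every $x\in\ker\Phi$ satisfies*
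$$\|x\|_1^2\ge K_0\|x\|_2^2,\qquad K_0=c\,\gamma N/L.$$

*Proof.* See Appendix A. ∎

The proof shows that a concentrated scene has a short description on part of the region where $F$ is large. The codes are unlikely to annihilate any scene with so short a description.

**Corollary 4.** *On the event of Theorem 3, for every integer $1\le K\le K_0/9$, we have $K_{\rm BP}\ge K$ and the error bound (4) holds.*

*Proof.* Applying Theorem 3 to $v^\circ$ and using (2) gives $\sqrt{K_0}\|v\|_2\le\|v\|_1+2\|\Phi v\|_2$. Now use $\|v_\Omega\|_1\le\sqrt K\|v_\Omega\|_2$ and Theorem 2. ∎

### B. Unrecoverable Scenes

We first construct a concentrated range profile whose response is often small.

**Lemma 5.** *There is $p\in\mathbb C^M$ with $\|p\|_1\ge1/2$ and the following properties. At most $1601$ entries carry at least nine tenths of $\|p\|_1$. Moreover, $\mathbb P(|P(d)|\le1/L)\ge e^{-C_0\gamma}$ for an absolute constant $C_0\ge1$.*

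*Proof.* The Fourier coefficients of a $2\pi$-Lipschitz function on $\mathbb R/\mathbb Z$ satisfy $\sum k^2|c_k|^2\le1$. By Cauchy–Schwarz,
$$\sum_{|k|>800}|c_k|\le1/20.\tag{5}$$

Suppose that $\gamma=1+\log(M^\star/M)$. Let $P$ interpolate $(-\cos2\pi t)_+$ at the multiples of $1/M$. Its coefficients are those of this function, folded modulo $M$, so (5) applies. One interpolated value is at least $1/2$, which gives $\|p\|_1\ge1/2$. At least a quarter of the values vanish, so $\mathbb P(P(d)=0)\ge M/(4M^\star)$.

Suppose instead that $\gamma=1+(\log L)/M$. If $M=2$, take $s=1$ and $P=1-\chi$. Otherwise take $s=\lfloor(M-1)/2\rfloor$ and
$$P(t)=\chi(st)\,\mathrm E\,(2X/s-1)_+,\qquad X\sim\mathrm{Bin}(s,\sin^2\pi t).$$
The expectation is a trigonometric polynomial of degree at most $s$, equal to $1$ at $t=1/2$. It is $2\pi$-Lipschitz because Bernstein polynomials preserve Lipschitz constants, so (5) applies again. It is also bounded by $\mathbb P(X>s/2)\le2^s|\sin\pi t|^s$.

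For either value of $s$, we have $s\ge M/4$ and $|P(t)|\le(2\pi|t|)^s$. Thus $|P|\le1/L$ on the arc of radius $L^{-4/M}/(2\pi)$ around $0$. ∎

**Theorem 6.** *For every $M\ge2$, with probability at least $1-1/N$, we have $K_{\rm BP}\le C\gamma N/L$.*

*Proof.* Take $p$ from Lemma 5 and $h=\lfloor L/(4C_0\gamma)\rfloor$. A window of $2h$ consecutive pulses has $|P(d_n)|\le1/L$ throughout with probability at least $N^{-1/2}$. There are $\lfloor N/(2h)\rfloor$ disjoint windows, so such a window exists with probability at least $1-1/N$.

Let $b(n)=(1-|n-n_0|/h)_+$ be supported in that window. Index the Doppler bins by $-N/2<l\le N/2$. The formula for the Fejér kernel gives
$$\|\alpha\|_1=1,\qquad|\alpha_l|\le\min\Big\{\frac hN,\frac N{4hl^2}\Big\},\qquad\sum_{|l|>R}|\alpha_l|\le\frac N{2hR}.\tag{6}$$
Take $R=\lceil5N/h\rceil$. The product scene $x$ has $\|x\|_1\ge1/2$, and $CN/h$ entries carry at least $0.81\|x\|_1$.

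By (3), $\|\Phi x\|_2\le\sqrt{2h}/L=o(1)$. By (2), the same entries carry more than half of $\|x^\circ\|_1$. Theorem 2(a) completes the proof. ∎

Combining the two bounds gives the main result.

**Corollary 7.** *Let $2\le M\le\exp((\log N)^{1/4})$, and let $M^\star$ be a multiple of $M$ or infinite. For large $N$, with probability at least $1-2/N$,*
$$c\,\frac{\gamma N}{\log N}\le K_{\rm BP}\le C\,\frac{\gamma N}{\log N}.$$

In this range, continuous codes outperform $M$ discrete carriers by an unbounded factor precisely when $(\log\log N)/M$ is unbounded.

### C. Restricted Isometry Property

The RIP of order $K$ requires $\|\Phi x\|_2$ to be comparable to $\sqrt N\|x\|_2$ for all $K$-sparse $x$. Additional carriers do not extend it beyond order $N/L$.

**Theorem 8.** *Fix $0<\varepsilon\le1/2$, and let $N$ be large in terms of $\varepsilon$. With probability at least $1-1/N$, some nonzero $x$ with at most $C_\varepsilon N/L$ nonzero entries has $\|\Phi x\|_2\le3\varepsilon\sqrt N\|x\|_2$.*

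*Proof.* For $P=1-\chi$, we have $\mathbb P(|P(d)|\le\varepsilon)\ge\varepsilon/(2\pi)$. As in Theorem 6, there is a window with $h\asymp_\varepsilon L$ on which $|P(d_n)|\le\varepsilon$. The corresponding $\alpha$ has $\|\alpha\|_2^2\ge2h/(3N)$.

By (6), truncating $\alpha$ at $R=\lceil N/(h\varepsilon^2)\rceil$ removes a vector of norm at most $\varepsilon\|\alpha\|_2$. The truncated product scene therefore has $\|x\|_2\ge\|\alpha\|_2$ and $\|\Phi x\|_2\le(\varepsilon+2\varepsilon)\sqrt N\|\alpha\|_2$. ∎

### D. Designed Frequency Codes

A designer can avoid the windows used above. Nevertheless, no design brings basis pursuit within a constant factor of the $\ell_0$ guarantee of [1].

**Theorem 9.** *For $M\ge2$, large $N$ and arbitrary $d_0,\dots,d_{N-1}\in[0,1)$, we have $K_{\rm BP}\le N/(\log N)^{1/5}$.*

*Proof.* See Appendix B. ∎

## V. Conclusion

For random codes and $2\le M\le\exp((\log N)^{1/4})$, the uniform threshold of basis pursuit in FAR has order $\gamma N/\log N$. The factor $\gamma$ measures what a finer set of carriers is worth. The results are asymptotic, with unoptimized constants, and concern on-grid targets at negligible relative bandwidth. We have not determined the order for larger $M$, or the best power of $\log N$ that designed codes can attain.

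## Appendix A: Proof of Theorem 3

### A. Conventions

Let $C_1\ge1$ be an absolute constant, chosen at the end. The constants $c,C$ below do not depend on it. Put
$$\theta=C_1ML/\gamma,\qquad A=10^{-4}\theta^{-1/2},\qquad\delta=L^{-1/8}.$$
For large $N$,
$$M\le\theta,\qquad L\le\theta^2,\qquad\log\theta\le2L^{1/4},\qquad\log MN\le2L.\tag{7}$$
It suffices to exclude from $\ker\Phi$ all vectors with
$$MN\|x\|_2^2=1,\qquad\|x\|_1\le A.\tag{8}$$
Until the last step, $x$ is any fixed vector satisfying (8), and $F$ is given by (1).

**Fourier notation.** Let $G=\mathbb Z_N\times\mathbb Z_M$ and $f(n,k)=F(n,k/M)$. Integrals over the characters $\xi$ of $G$ use the uniform probability measure. Write
$$\hat v(\xi)=\sum_av(a)\overline{\xi(a)},\qquad g^\vee(a)=\int g(\xi)\xi(a).$$
Then $\|f\|_2=\|\hat f\|_{L^2}=1$ and $\|f\|_\infty\le\|\hat f\|_{L^1}\le A$.

**Levels.** Let $\lambda_j=2^{-j}A$. Let $J\le CL$ be the first index with $\lambda_J\le1/(20\sqrt{MN})$, and let $j_0\le C\log\theta$ be the last index with $\lambda_{j_0}>\theta^{-10}$.

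**Regular points.** We use a device similar to the good intervals of [12]. Put $\eta=10^{-6}$. Call $(n,k)$ *regular* if $|F(n,t)|\ge|f(n,k)|/2$ on the arc $I_k=\{|t-k/M|\le\eta/M\}$. At any other point,
$$|f(n,k)|^2\le\frac{8\eta}M\int_{I_k}|\partial_tF(n,t)|^2dt.$$
By Parseval, these terms sum to at most $32\pi^2\eta<1/400$.

Let $\Gamma_j$ be the set of regular points with $|f|>\lambda_j$. Then $\Gamma_0=\emptyset$. The choice of $J$ and geometric summation give
$$\|f-f1_{\Gamma_J}\|_2\le\frac1{10},\qquad\sum_j\lambda_j^2|\Gamma_j|\le\frac43,\qquad\sum_j\lambda_j\|f1_{\Gamma_j}\|_1\le2.\tag{9}$$

**Descriptions.** We describe objects by binary strings in a fixed prefix-free format. Decoding uses neither $x$ nor the frequency codes. The *cost* of an object is the length of its string. An integer $k\ge0$ costs $O(\log(k+2))$, and an element of an already described set $S$ costs $O(1+\log|S|)$.

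### B. Large values

For $W\subset\Gamma_J$, let $\mathcal H(W)$ be the space of functions $\phi:W\to\mathbb R$ with $\phi(a)+\phi(b)=\phi(a')+\phi(b')$ whenever $a+b=a'+b'$ in $W$. Write $\dim W=\dim\mathcal H(W)$. Summing over the same quadruples, define
$$\mathcal E(W)=\sum|f(a)f(b)f(a')f(b')|.$$
Note that $\|\widehat{f1_W}\|_{L^4}^4\le\mathcal E(W)$.

The next lemma is a weighted relation between additive energy and dimension. See [13] for results of this kind, and [14] for a related clustering argument.

**Lemma 10.** *If $\dim W>|W|/\theta$, then some $a\in W$ satisfies $\mathcal E(W)-\mathcal E(W\setminus\{a\})\le108\,\theta|f(a)|^2$.*

*Proof.* Put $w_b=|f(b)|$. Let $\Pi$ be the reproducing kernel of $\mathcal H(W)$ for the inner product $\sum_bw_b\phi(b)\phi'(b)$. Since $\sum_aw_a\Pi(a,a)=\dim W$, some $a$ has $w_a\Pi(a,a)>1/\theta$.

The function $\phi=\Pi(a,\cdot)/\Pi(a,a)$ has $\phi(a)=1$ and $\sum_bw_b\phi(b)^2<\theta w_a$. So the set $\{|\phi|\ge1/3\}$ has total weight at most $9\theta w_a$.

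If $a+b=a'+b'$, then one of $b,a',b'$ lies in this set. Once that element is fixed, the other two determine each other, and the products of their weights sum to at most $\|f\|_2^2=1$. Quadruples beginning with $a$ therefore contribute at most $27\theta w_a^2$. There are four possible positions for $a$. ∎

The following lemma combines the short-sum form of Chang's lemma [15], [16] with counting by Freiman dimension, as in [17].

**Lemma 11.** *For $1\le j\le j_0$, every $W\subset\Gamma_j$ lies in a set of size at most $\exp(C\log^2\theta)$ whose cost is at most*
$$C\big(L\dim W+A^2\lambda_j^{-2}\log^3\theta\big).$$

*Proof.* Let $q=\lceil\log(1/A)\rceil$. A *short sum* of given elements is a signed sum of at most $2q$ of them. Repetitions and the empty sum are allowed. Choose $a_1,\dots,a_k\in W$ for as long as possible, with each not a short sum of its predecessors. The set $Z$ of short sums of $a_1,\dots,a_k$ contains $W$. Since $k\le|\Gamma_j|\le\theta^{20}$,
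$$|Z|\le(2k+1)^{2q}\le\exp(C\log^2\theta).$$

We next bound $k$. Choose unimodular $z_i$ with $z_if(a_i)=|f(a_i)|$. Put $X(\xi)=\sum_iz_i\xi(a_i)$ and $y_i=\mathrm{Re}(z_i\xi(a_i))$. Each $y_i$ is orthogonal to all polynomials of degree at most $2q$ in $y_1,\dots,y_{i-1}$. For convex $\varphi$,
$$\varphi(s+y_i)\le\tfrac{1+y_i}2\varphi(s+1)+\tfrac{1-y_i}2\varphi(s-1).$$
Hence replacing $y_k,\dots,y_1$ in turn by independent signs cannot decrease the $2q$-th moment of their sum. By Khintchine's inequality, $\|\mathrm{Re}X\|_{L^{2q}}\le\sqrt{2qk}$, and the same holds for $\mathrm{Im}X$. Hölder's inequality gives
$$k\lambda_j\le\int\hat fX\le\|\hat f\|_{L^1}^{1-1/q}\|\hat f\|_{L^2}^{1/q}\|X\|_{L^{2q}}\le2eA\sqrt{2qk}.$$
Thus $k\le CA^2\lambda_j^{-2}\log\theta$.

It remains to describe $a_1,\dots,a_k$. For each $a\in W$, fix the coefficient vector $\nu(a)\in\mathbb Z^k$ of a short sum equal to $a$, taking $\nu(a_i)$ to be the $i$-th unit vector. Each quadruple $a+b=a'+b'$ in $W$ yields the integer relation
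$$\nu(a)+\nu(b)-\nu(a')-\nu(b')$$
among $a_1,\dots,a_k$, of $\ell_1$ norm at most $8q$. If $u\in\mathbb R^k$ is orthogonal to all these relations, then $a\mapsto\langle\nu(a),u\rangle$ belongs to $\mathcal H(W)$ and determines $u$. So their span has codimension $r\le\dim W$.

Specify $k$, $r$ and $k-r$ independent relations, at cost $C(k+1)\log^2\theta$. Their matrix has a nonzero maximal minor $\Delta$, and $|\Delta|\le(8q)^k$. The corresponding square matrix has exactly $|\Delta|$ kernel elements on $(\mathbb R/\mathbb Z)^{k-r}$. Since $G$ embeds in $(\mathbb R/\mathbb Z)^2$, the relations have at most $|G|^r\Delta^2$ solutions in $G^k$. Specifying one of them gives the stated cost. ∎

### C. Small values

Put $H=\theta^4$. For $z\in\mathbb C$ define
$$\psi(z)=\begin{cases}|z|^4/4,&|z|\le H,\\ H^2|z|^2/2-H^4/4,&|z|>H,\end{cases}\qquad\Psi(v)=\int\psi(\hat v).$$
The real gradient of $\psi$ is $\psi'(z)=\min(|z|,H)^2z$, and $|z\psi'(z)|\le4\psi(z)$.

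**Lemma 12.** *Let $j>j_0$ and $\lambda=\lambda_j$. Suppose that $v:G\to\mathbb C$ satisfies*
$$\|v\|_2\le1,\qquad\|v\|_\infty\le2\theta^{-10},\qquad\|v\|_1\le1/\lambda,\qquad\Psi(v)\le\theta,$$
*and that $|\psi'(\hat v)^\vee|\ge\theta\lambda$ on a set $W$. Then there is a set $Z$ with $|Z\cap W|\ge c|W|$ and $|Z|\le C\theta^{24}\lambda^{-2}$, whose cost is at most*
$$CL\Big(\frac{\|v\|_1}{\theta\lambda}+\frac1{\theta^3\lambda^2}\Big).$$

*Proof.* We use Maurey's sampling method [18]. Write a vector $w$ of length $MN$ as $\sum_\omega\omega w_\omega$, where the $w_\omega$ are the positive and negative parts of its real and imaginary parts. Given $\beta>0$, let $r=1+\lfloor2\|w\|_1/\beta\rfloor$. A *$\beta$-sample* of $w$ is a sum $V$ of $r$ independent vectors. Each equals $\beta\omega1_{\{a\}}$ with probability $w_\omega(a)/(r\beta)$, and is zero otherwise.

Then $\mathrm EV=w$, and every outcome costs at most $CrL$. A statistic $Y=\sum_aV(a)k(a)$ is a sum of independent terms bounded by $\beta\|k\|_\infty$. By Bernstein's inequality, except with probability $|G|^{-2}$,
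$$|Y-\mathrm EY|\le C\Big(\beta L\sum_a|w(a)||k(a)|^2\Big)^{1/2}+C\beta L\|k\|_\infty.\tag{10}$$
From now on $\beta=\theta\lambda\le\theta^{-9}$.

*Step 1: a cutoff.* By (10), with probability $1-o(1)$, a $\beta$-sample $V$ of $v$ satisfies
$$\|\hat V-\hat v\|_\infty\le C\sqrt{\theta L}\le\theta^2.\tag{11}$$
Fix such a sample $V_0$, and let $\kappa$ be the indicator of $\{|\hat V_0|\le H/2\}$. Then $|\hat v|\le H$ where $\kappa=1$, and $|\hat v|\ge H/4$ where $\kappa=0$. Hence
$$\psi'(\hat v)=\kappa|\hat v|^2\hat v+g,\qquad\|g\|_{L^1}\le16\theta^{-3},\qquad\|g\|_{L^2}\le H^2.$$

*Step 2: the remainder.* Apply (10) to a $\lambda^2$-sample of the vector $g/|G|$. Some outcome approximates $g^\vee$ within $\lambda$ on all of $G$, and it costs at most $CL\theta^{-3}\lambda^{-2}$. Let $Z'$ be the set where this approximation has modulus at least $\beta/4$. Then
$$\{|g^\vee|\ge\beta/2\}\subset Z'\subset\{|g^\vee|\ge\beta/8\},$$
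so $|Z'|\le64H^4/\beta^2$ by Parseval.

*Step 3: the cubic term.* Define
$$T_a(v_1,v_2,v_3)=\big(\kappa\,\hat v_1\hat v_2\overline{\hat v_3}\big)^\vee(a).$$
Every $a\in W\setminus Z'$ has $|T_a(v,v,v)|\ge\beta/2$. Draw independent $\beta$-samples $V_3,V_2,V_1$ of $v$, in this order. Call the outcome *good* if all three satisfy (11) and
$$\big\|(\kappa\hat v\overline{\hat V_3})^\vee\big\|_\infty\le2,\qquad\big\|(\kappa\hat V_2\overline{\hat V_3})^\vee\big\|_\infty\le3.\tag{12}$$

Each draw meets its requirements with conditional probability $1-o(1)$, provided that the earlier draws did. To check (12), start from $\|(\kappa|\hat v|^2)^\vee\|_\infty\le1$ and replace one factor at a time by its sample. Up to conjugation, each new value is a statistic with $\|k\|_\infty\le\|k\|_2\le1+\theta^2$. Since $\|v\|_\infty\le2\theta^{-10}$, the right side of (10) is less than $1$.

Now let $Y$ be any sum of independent terms bounded by $3\beta$, with variance $\sigma^2$ and $|\mathrm EY|\ge\beta/8$. Expanding the fourth moment gives
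$$\mathrm E|Y-\mathrm EY|^4\le3\sigma^4+36\beta^2\sigma^2.$$
Hence $\mathrm E|Y|^4\le C(\mathrm E|Y|^2)^2$, and the Paley–Zygmund inequality gives $\mathbb P(|Y|\ge|\mathrm EY|/2)\ge c$.

Fix $a\in W\setminus Z'$. Apply this fact successively, conditioning on the earlier draws, to
$$T_a(v,v,V_3),\qquad T_a(v,V_2,V_3),\qquad T_a(V_1,V_2,V_3).$$
The terms are bounded by $3\beta$ because $\|(\kappa\hat v^2)^\vee\|_\infty\le1$ and (12) holds. So, with probability at least $c$, the outcome is good and $a$ belongs to
$$Z''=\{a':|T_{a'}(V_1,V_2,V_3)|\ge\beta/16\}.$$

By averaging, for some good outcome $Z''$ contains a fraction $c$ of $W\setminus Z'$. For that outcome $|\hat V_i|\le H$ where $\kappa=1$, so $|Z''|\le256H^6/\beta^2$. Take $Z=Z'\cup Z''$, which is determined by the five samples. ∎

### D. Locating part of the energy

**Lemma 13.** *There are sets $Z_1,\dots,Z_J\subset G$, with costs $\ell_j$, such that*
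$$|Z_j|\le\lambda_j^{-2}e^{C\log^2\theta},\qquad\sum_j\lambda_j^2\ell_j\le\frac{CL}\theta,\qquad\sum_j\lambda_j^2|Z_j\cap\Gamma_j|\ge c.$$

*Proof.* We first treat the levels $j\le j_0$. Start with the set $\Gamma_{j_0}$. For $j=j_0,\dots,1$, delete elements by Lemma 10 until the remaining set $W_j$ has $\dim W_j\le|W_j|/\theta$. Then continue with $W_j\cap\Gamma_{j-1}$.

Let $U$ consist of all elements deleted through Lemma 10. Each quadruple in $U$ is counted when its first element is deleted, so $\mathcal E(U)\le108\theta$. Lemma 11 supplies sets $Z_j\supset W_j$. By (7) and (9),
$$\sum_{j\le j_0}\lambda_j^2\ell_j\le C\big(L/\theta+A^2\log^4\theta\big)\le CL/\theta.$$

For the remaining levels, put $v_{j_0}=0$ and $\Lambda_j=\Gamma_j\setminus\Gamma_{j-1}$. Define $v_j=v_{j-1}+tf1_{\Lambda_j}$, where $t\in[0,1]^{\Lambda_j}$ minimizes
$$\Psi(v_{j-1}+tf1_{\Lambda_j})-\theta\sum_{a\in\Lambda_j}t_a|f(a)|^2.$$
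Comparison with $t=0$ and induction give $\Psi(v_j)\le\theta$.

Let $W_j=\{a\in\Lambda_j:t_a<1\}$. For $a\in W_j$, the partial derivative in $t_a$ is nonnegative, that is,
$$\mathrm{Re}\big(\overline{f(a)}\,\psi'(\hat v_j)^\vee(a)\big)\ge\theta|f(a)|^2.$$
Lemma 12 therefore applies to $v_j$ and $W_j$, and supplies $Z_j$. By (7) and (9),
$$\sum_{j>j_0}\lambda_j^2\ell_j\le CL\big(1/\theta+J/\theta^3\big)\le CL/\theta.$$

It remains to prove that $\sum_j\lambda_j^2|W_j|\ge c$. Write
$$f1_{\Gamma_J}=f1_U+v_J+w.$$
The function $w$ is supported on $\bigcup_j(W_j\setminus\Gamma_{j-1})$ and is bounded by $|f|$. Hence $\|w\|_2^2\le4\sum_j\lambda_j^2|W_j|$.

The set $Q=\{|\hat f|>1/(4A)\}$ has measure at most $4A^2$, and $\int_Q|\hat f|^2\ge3/4$. By Cauchy–Schwarz,
$$\int_Q|\widehat{f1_U}|^2\le2A\sqrt{108\theta}<10^{-2},\qquad\int_Q|\hat v_J|^2\le2A\sqrt{4\theta}+\frac{4\theta}{H^2}<10^{-2}.$$
The triangle inequality in $L^2(Q)$ and (9) now give $\|w\|_2\ge\sqrt3/2-3/10>1/2$. ∎

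### E. Describing the values

Let $S_j$ be the set of pulse indices that occur in $Z_j$. The next lemma adapts the entropic descent of [5], in which one potential pays for the corrections at all levels. Here corrections occur only on the pulses $S_j$, which makes them cheaper to record.

**Lemma 14.** *There are functions $F_j$ of the form (1) with $|F_j-F|\le\delta\lambda_j$ on $S_j\times[0,1)$. Given $Z_j$ and the descriptions at earlier levels, $F_j$ has cost $\ell_j'$, where $\sum_j\lambda_j^2\ell_j'\le CL/\theta$.*

*Proof.* Let $\phi_i$ run over the $4MN$ functions $\omega\chi(mt+ln/N)$. We can write $F=2A\sum_i\pi_i\phi_i$ with a probability vector $\pi$. To do so, use the weights $x_\omega/(2A)$ and spread the unused mass uniformly. By Jensen's inequality and (8), the relative entropy of $\pi$ from the uniform distribution is at most
$$\log\Big(4MN\sum_i\pi_i^2\Big)\le\log(2+2A^{-2})\le C\log\theta.$$

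Maintain $\tilde F=2A\sum_i\tilde\pi_i\phi_i$, starting with $\tilde\pi$ uniform. At level $j$, look for some $\omega$ and some $z=(n,t)$, with $n\in S_j$ and $t$ a multiple of $1/(16M)$, such that
$$\mathrm{Re}\,\omega\big(F(z)-\tilde F(z)\big)>\delta\lambda_j/4.$$
If there is such a pair, put $\tau=\delta\lambda_j/(8A)$ and $X_i=\mathrm{Re}\,\omega\phi_i(z)$. Multiply $\tilde\pi_i$ by $e^{\tau X_i}$, normalize, and repeat. By Hoeffding's lemma, each correction lowers the relative entropy of $\pi$ from $\tilde\pi$ by
$$\tau\,\mathrm E_\pi X-\log\mathrm E_{\tilde\pi}e^{\tau X}\ge\tau(\mathrm E_\pi X-\mathrm E_{\tilde\pi}X)-\tau^2/2\ge\tau^2/2.$$
So the numbers $D_j$ of corrections satisfy $\sum_j\lambda_j^2D_j\le CA^2\delta^{-2}\log\theta$.

Let $F_j$ be $\tilde F$ at the end of level $j$. Its error at the tested points is at most $\delta\lambda_j/2$. The inequality $\|P'\|_\infty\le2\pi M\|P\|_\infty$ for trigonometric polynomials then bounds the error by $\delta\lambda_j$ for all $t$.

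The new weights depend only on the multiset of pairs $(\omega,z)$ used. These pairs come from a set of size $R\le64M|Z_j|$. With $D=D_j+\lceil\theta^{-4}\lambda_j^{-2}\rceil$, the number of multisets of size at most $D$ is
$$\binom{R+D}D\le(e+eR/D)^D\le\exp(CD\log^2\theta).$$
By (7),
$$\sum_j\lambda_j^2\ell_j'\le C\log^2\theta\,\big(A^2\delta^{-2}\log\theta+J\theta^{-4}+A^2\big)\le CL/\theta.\qquad∎$$

### F. The probability estimate

**Lemma 15.** *If $\Gamma_j$ has $k\ge1$ points with pulse index $n$, then a random code $d$ satisfies*
$$\mathbb P\big(|F(n,d)|\le2\delta\lambda_j\big)\le\exp(-c\gamma k/M).$$

*Proof.* By regularity, the event excludes $k$ disjoint arcs of radius $\eta/M$ centered at multiples of $1/M$. Its probability is therefore at most $e^{-\eta k/M}$. This suffices when $\gamma$ is bounded.

For large $\gamma$, factor $P=F(n,\cdot)$ as a polynomial in $\chi(t)$. A root $\rho\chi(t_i)$, with $\rho\ge0$, satisfies
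$$|\chi(t)-\rho\chi(t_i)|\ge(1+\rho)|\sin\pi(t-t_i)|.$$
Thus $|P(t)|\ge\|P\|_\infty\prod_i|\sin\pi(t-t_i)|$, with fewer than $M$ factors. By Hölder's inequality,
$$\int_0^1\big(|P|/\|P\|_\infty\big)^{-1/(2M)}dt\le C.$$
Since $\|P\|_\infty>\lambda_j$, the set $\{|P|\le2\delta\lambda_j\}$ has length at most $C\delta^{1/(2M)}$. It consists of at most $M$ arcs. Its probability is therefore at most
$$CL^{-1/(16M)}+M/M^\star\le Ce^{-\gamma/16}.$$
Since $k\le M$, the claim follows. ∎

*Proof of Theorem 3.* Consider a string that describes an index $j$ and the data of Lemmas 13 and 14 up to level $j$. It determines $S_j$ and $F_j$, and hence the event
$$|F_j(n,d_n)|\le\delta\lambda_j\quad\text{for all }n\in S_j.\tag{13}$$
Call a string of length $\ell$ *rare* if its event has probability at most $2^{-\ell}/N$. By Kraft's inequality, with probability at least $1-1/N$, the event of no rare string occurs.

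Fix such an outcome, and suppose that some $x\in\ker\Phi$ satisfies (8). For each $j$, form the string belonging to $x$. Its event occurs because $F(n,d_n)=0$, so the string is not rare.

On the other hand, $|F_j(n,t)|\le\delta\lambda_j$ implies $|F(n,t)|\le2\delta\lambda_j$ for $n\in S_j$. The probability of (13) depends only on the string, so we may compute it with fresh codes while keeping $x$ fixed. By independence and Lemma 15, it is at most $\exp(-c\gamma|Z_j\cap\Gamma_j|/M)$. Consequently,
$$\frac{c\gamma}M|Z_j\cap\Gamma_j|\le\sum_{i\le j}(\ell_i+\ell_i')+CL.$$
Multiply by $\lambda_j^2$ and sum over $j$, using $\sum_{j\ge i}\lambda_j^2\le\frac43\lambda_i^2$. Lemmas 13 and 14 give
$$\frac{c\gamma}M\le\frac{CL}\theta=\frac{C\gamma}{C_1M}.$$
This is false if $C_1$ is large enough. The theorem follows with $K_0=A^2MN$. ∎

## Appendix B: Proof of Theorem 9

We adapt Bourgain's argument for the Walsh system, presented in [7, Appendix], with a cube in place of a subgroup.

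Some arc of length at most $1/L$, with center $t_0$, contains $d_n$ for all $n$ in a set $S\subset\mathbb Z_N$ of density at least $1/(2L)$. Let $k$ be the largest integer with $(2L)^{2^k}\le\sqrt N$. Then $2^k\le L$ and $2^k=L^{1-o(1)}$.

Choose $n_0,a_1,\dots,a_k\in\mathbb Z_N$ uniformly and independently. By $k$ applications of Cauchy–Schwarz, the cube
$$n_0+\{0,a_1\}+\dots+\{0,a_k\}$$
lies in $S$ with probability at least $(|S|/N)^{2^k}\ge N^{-1/2}$. Put $R=\lceil L^4\rceil$. The probability that the $a_i$ satisfy a nonzero integer relation with coefficients bounded by $R$ is at most $(2R+1)^kR/N=N^{-1+o(1)}$. So some cube in $S$ has no such relation. In particular, its $2^k$ points are distinct.

Let $b$ be the indicator of this cube. Its coefficients in (3) satisfy
$$N|\alpha_l|=g(l):=\prod_{i=1}^k|2\cos(\pi a_il/N)|.$$
For $1/2\le s\le1$, the Fejér mean of degree $R$ approximates $|2\cos\pi t|^s$ uniformly within $O(L^{-2})$. Replacing each factor of $g^s$ by this mean changes the product by $O(k2^kL^{-2})=o(1)$. The absence of relations then gives
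$$\frac1N\sum_lg(l)^s=\mu(s)^k+o(1),\qquad\mu(s)=\int_0^1|2\cos\pi t|^sdt\ge1.$$

Direct integration gives $\mu(1)=4/\pi$ and $\mu'(1)/\mu(1)=\log4-1$. Put $\rho=0.385<\log4-1$. We can fix $s<1$ close to $1$ so that $e^{\rho(1-s)}\mu(s)<\mu(1)$. The bins with $g(l)\le e^{\rho k}$ then carry $\ell_1$ mass at most
$$2e^{\rho(1-s)k}\mu(s)^k=o(\|\alpha\|_1).$$
The number of other bins is at most $2N(4/\pi)^ke^{-\rho k}\le NL^{-0.205}$.

Finally, take $P(t)=1-\chi(t-t_0)$. The product scene $x$ has $\|x\|_1\ge1$, and all but a fraction $o(1)$ of this norm lies on $2NL^{-0.205}$ entries. By (3), $\|\Phi x\|_2\le2\pi\,2^{k/2}/L=o(1)$. Inequality (2) and Theorem 2(a) give $K_{\rm BP}\le2NL^{-0.205}\le NL^{-1/5}$. ∎
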